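\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Optimal Design of Two-Player Contests\\ with Independent Unobservable Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two risk-neutral contestants with linear effort costs know each other's prize values. The designer knows only their distribution, must award the prize, and may choose any contest success function (CSF). For independent values with finite means, we show that an all-pay auction with an explicit nonlinear handicap maximizes expected aggregate effort. No regularity condition is needed. The maximum is attained in some mixed equilibrium, and regardless of equilibrium selection if the distributions are atomless. A concave CSF attains it in pure strategies. The proof rests on a characterization of the equilibrium outcomes of all two-contestant CSFs. For correlated values, all-pay auctions with handicaps can fail to be optimal. When only a bound on the ratio of the two values is known, we determine the largest fraction of the higher value that a CSF can guarantee.
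\end{abstract}

\noindent\textbf{Keywords:} contest success function; unobservable values; all-pay auction; handicap; ironing

\noindent\textbf{JEL classification codes:} C72; D72; D82

\section{Introduction}

Since \citet{Tullock1980}, a contest has been described by a contest success function (CSF), which converts efforts into winning probabilities. One way to justify a CSF is to show that a designer who wants effort would choose it. If she knows the prize values, she can simply demand the highest value from the contestant who has it. Often, however, rival firms or lobbyists know each other much better than she knows them. \citet{Kawamori2020} showed that no CSF then extracts the highest value at every value tuple. He left open the problem of maximizing expected aggregate effort over all CSFs, given a prior on the values.

This paper solves that problem for two contestants with independent values. Two is the number at which the designer's ignorance limits her. With three or more contestants she can cross-check their efforts and approach full extraction in her preferred equilibrium (Remark \ref{rem:three}). With two, she cannot punish one contestant without rewarding the other. The problem also differs from optimal auction design, because each contestant conditions on both values and his only message is the effort that he pays for.

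We obtain four results, all for two risk-neutral contestants with linear costs and a prize that is always awarded. First, we characterize what CSFs can achieve. Under any CSF, however discontinuous or nonmonotone, expected equilibrium efforts are derivatives of a bounded concave-convex function of the reciprocal values. Conversely, every such function is realized in pure strategies by a concave CSF.

Second, and this is the main result, we find an optimal CSF for arbitrary independent values with finite means. Each contestant's effort is converted into a score that depends only on his own value distribution, and the higher score wins. For a value with distribution function $\Psi$ and continuous density $\psi$, the score of effort $x$ is
\begin{equation}\label{eq:smooth}
 \frac{x\psi(x)-(1-\Psi(x))}{\int_x^\infty \psi(t)\,t^{-1}dt},
\end{equation}
provided that this is nondecreasing; otherwise it is ironed. For identically distributed values, we deduce a necessary and sufficient condition for the standard all-pay auction to be optimal among all CSFs. Pareto values satisfy it, and values uniform on $[0,1]$ do not.

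Third, we consider correlated values. The standard all-pay auction is optimal if the reciprocal values have a Schur-concave density. For some other correlated priors, no all-pay auction with a handicap is optimal, so independence cannot be dropped from the main result.

Fourth, we consider a designer who knows only that the ratio of the higher value to the lower one is at most $\kappa$. The largest fraction of the higher value that she can guarantee is
\begin{equation}\label{eq:gamma}
 \gamma(\kappa):=\left(\frac{2\kappa}{1+\kappa}+2\ln\frac{1+\kappa}{2}\right)^{-1}.
\end{equation}

Much of the earlier work assumes an informed designer. \citet{Nti2004}, \citet{Franke2018} and \citet{Fu2021} extracted the highest value with rules that depend on the values, and \citet{Ewerhart2017} ranked optimally biased two-player contests. \citet{Letina2023} optimized jointly over prizes and CSFs for agents with known preferences. \citet{Kawamori2020} obtained full extraction of an unknown common value. Our designer knows neither the level of the values nor which of them is higher.

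Other papers let the contestants be uninformed about each other \citep{Kirkegaard2012,Polishchuk2013,Zhang2024}. The incentive constraints are then Bayesian, as in \citet{Myerson1981}. We borrow revenue curves and ironing from \citet{Myerson1981} and \citet{Bulow1989}, and our key inequality has the form of the feasibility condition of \citet{Border1991}. The new step is that complete-information contests obey this inequality once each value distribution is replaced by the distribution of a uniformly random fraction of the value.

That two-player contests are strategically zero-sum in the sense of \citet{Moulin1978} is known; see \citet{Hwang2016}, and \citet{Sandomirskiy2026} for related uniqueness results. We vary the values and use the value function of the zero-sum game as the designer's choice variable. To recover a CSF from it, we use conjugate saddle functions \citep{Rockafellar1970}. Our all-pay equilibria are of the type found by \citet{Hillman1989} and \citet{Siegel2010}. Coincidences between the outcomes of particular CSFs and those of the all-pay auction were studied by \citet{Alcalde2010}.

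In prior-free auction design, \citet{Mirrokni2010} and \citet{Nguyen2010} compared revenue with the highest value and found losses roughly logarithmic in the ratio of the values. What \eqref{eq:gamma} adds is the exact optimum, for every $\kappa$, over all two-contestant CSFs and all mixed equilibria.

Section \ref{sec:model} sets up the problem, Section \ref{sec:results} states the results, and Section \ref{sec:conclusion} lists what remains open. The appendix contains the proofs.

\section{Model}\label{sec:model}

The contestants are $1$ and $2$. When $i$ is one of them, $j$ is the other. Let $X:=\mathbb R_{\ge0}^2$, $V:=\mathbb R_{>0}^2$ and $\Delta:=\{p\in X\mid p_1+p_2=1\}$. A CSF is a Borel map $f:X\to\Delta$. It is \emph{concave} if each $f_i$ is nondecreasing and concave in $x_i$. At value tuple $v\in V$, which both contestants know, they choose efforts simultaneously, and $i$ obtains $v_if_i(x)-x_i$. We write
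\[
 m^v:=\max\{v_1,v_2\},\qquad c=(c_1,c_2):=(1/v_1,1/v_2).
\]

A strategy is a probability distribution on $\mathbb R_{\ge0}$ with finite mean; an infinite mean would yield payoff $-\infty$. An \emph{equilibrium} is a Nash equilibrium in these strategies. The \emph{outcome} of a strategy pair is $(p,e)$, where $p_i$ is $i$'s winning probability and $e_i$ is his expected effort.

A \emph{prior} is a probability distribution $P$ on $V$ with $\int m^v\,dP<\infty$. A \emph{selection} for $f$ is a measurable map $e:V\to X$ such that, for $P$-almost every $v$, $e(v)$ is the pair of expected efforts in some equilibrium under $f$ at $v$. The designer's problem is
\begin{equation}\label{eq:problem}
 S(P):=\sup\left\{\int (e_1+e_2)\,dP \;\middle|\; \text{$f$ is a CSF and $e$ is a selection for $f$}\right\}.
\end{equation}
A CSF is \emph{optimal} if one of its selections attains $S(P)$. \citet{Kawamori2020} requires a pure equilibrium at every $v$ and does not require $f$ to be Borel. Proposition \ref{prop:exist} shows that the two formulations have the same value.

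\section{Results}\label{sec:results}

\subsection{Attainable outcomes}

We describe a contest by a function of the reciprocal values.

\begin{definition}
A \emph{potential} is a map $g:\mathbb R_{>0}^2\to\Delta$ such that each $g_i(c)$ is concave in $c_i$. It \emph{generates} $(p,e)$ at $v$ if, for each $i$, $e_i$ is a supergradient of $g_i$ with respect to $c_i$ at $c$, and
\[
 p_i=g_j(c)+c_ie_i-c_je_j.
\]
We denote by $e_i^g(v)$ the largest such supergradient, which is the left derivative.
\end{definition}

Potentials capture all the restrictions that equilibrium imposes across value tuples.

\begin{proposition}\label{prop:potential}
(i) For every CSF $f$, there is a potential that generates every equilibrium outcome under $f$ at every $v\in V$.

(ii) For every potential $g$, the formula
\begin{equation}\label{eq:conjugate}
 f_1(x)=\sup_{d_2>0}\inf_{d_1>0}\left(g_2(d)+d_1x_1-d_2x_2\right),\qquad f_2=1-f_1,
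\end{equation}
defines a concave CSF. At every $v\in V$, each $(p,e)$ generated by $g$ is the outcome of a pure equilibrium under this CSF.
\end{proposition}

\begin{remark}\label{rem:unique}
For each $c_j$, the function $g_i$ has at most countably many kinks in $c_i$. Suppose that $P$ has a density or is a product of atomless distributions. By Fubini's theorem, under any CSF, all equilibria then have the same outcome at $P$-almost every $v$.
\end{remark}

The designer therefore gains nothing from nonconcave CSFs or mixed strategies.

\begin{proposition}\label{prop:exist}
For every prior $P$, we have $S(P)=\max_g\int(e_1^g+e_2^g)\,dP$, where $g$ ranges over potentials. This value is attained by a concave CSF with a pure equilibrium at every $v$. Pure equilibria of non-Borel maps $f:X\to\Delta$ cannot exceed it.
\end{proposition}

\subsection{Independent-value case}

The optimal CSF will belong to the following class.

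\begin{definition}
A \emph{handicap} is a nondecreasing right-continuous function $h:[0,\infty)\to[0,\infty]$. In the \emph{all-pay auction with handicap $h$}, contestant $1$ wins if $x_1\ge h(x_2)$, and contestant $2$ wins otherwise. The \emph{standard all-pay auction} has $h(y)=y$.
\end{definition}

Let $h_1:=h$ and $h_2(y):=\inf\{x\ge0\mid h(x)>y\}$, with $\inf\emptyset=\infty$. Lemma \ref{lem:apa} shows that the following is an equilibrium. Contestant $i$ draws $y$ uniformly from $[0,v_j]$; he exerts $h_i(y)$ if $h_i(y)\le v_i$, and $0$ otherwise. His expected effort is
\begin{equation}\label{eq:effort}
 e_i(v)=\frac1{v_j}\int_0^{v_j}h_i(y)\one_{h_i(y)\le v_i}\,dy.
\end{equation}

Let $P=P_1\times P_2$, and let $\bar v_i\le\infty$ be the supremum of the support of $P_i$. Define
\[
 R_i(y):=y\,P_i([y,\infty)),\qquad H_i(y):=\int\min\{y/t,1\}\,dP_i(t),
\]
with $R_i(\infty):=0$ and $H_i(\infty):=1$. Here $R_i(y)$ is the revenue from posting price $y$ to contestant $i$. The function $H_i$ is the distribution function of $v_i$ multiplied by an independent uniform variable on $[0,1]$. It maps $[0,\bar v_i]$ homeomorphically onto $[0,1]$.

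Let $r_i:=R_i\circ H_i^{-1}$ on $[0,1]$. Let $\bar r_i$ be its least concave majorant, and let $\rho_i$ be the right derivative of $\bar r_i$. The \emph{score} of effort $x$ is
\[
 J_i(x):=\begin{cases}-\rho_i(H_i(x))&\text{if }x<\bar v_i,\\ +\infty&\text{if }x\ge\bar v_i.\end{cases}
\]
It is nondecreasing and right-continuous, with values in $[-\infty,\infty]$.

Our main result is that it is optimal to award the prize to the higher score.

\begin{proposition}\label{prop:main}
Let $P=P_1\times P_2$, where $P_1$ and $P_2$ are any distributions on $(0,\infty)$ with finite means. Let $Y_1$ and $Y_2$ be independent with distribution functions $H_1$ and $H_2$. Then
\begin{equation}\label{eq:value}
 S(P)=-\E\min\{J_1(Y_1),J_2(Y_2)\}=\int_0^1\!\!\int_0^1\max\{\rho_1(z_1),\rho_2(z_2)\}\,dz_1dz_2.
\end{equation}
This value is attained by the efforts \eqref{eq:effort} in the all-pay auction with handicap
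\[
 h^*(y):=\inf\{x\ge0\mid J_1(x)>J_2(y)\}.
\]
In this auction, $i$ wins whenever $J_i(x_i)>J_j(x_j)$.
\end{proposition}

\begin{remark}
If $P_1$ and $P_2$ are atomless, every selection for this auction attains $S(P)$, by Remark \ref{rem:unique}. With or without atoms, applying \eqref{eq:conjugate} to the potential of this auction gives a concave CSF in which the efforts \eqref{eq:effort} form a pure equilibrium at every $v$. That CSF solves the two-contestant problem exactly as \citet{Kawamori2020} formulated it.
\end{remark}

\begin{remark}
If the values are known, then $r_i(z)=v_iz$, and \eqref{eq:value} gives $S(P)=m^v$, the full extraction found by \citet{Nti2004}. If $P_i$ has a density and $r_i$ is concave, then $J_i=-R_i'/H_i'$ almost everywhere below $\bar v_i$, which is \eqref{eq:smooth}. For example, let $P_i([y,\infty))=y^{-k_i}$ for $y\ge1$, where $k_i>1$. Then
\[
 J_i(x)=-(1+1/k_i)\quad(x<1),\qquad J_i(x)=(k_i-1/k_i)\,x\quad(x\ge1).
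\]
Efforts above $1$ are thus compared with a multiplicative bias against the contestant with the heavier tail.
\end{remark}

For identically distributed values, we can say exactly when no handicap is needed.

\begin{proposition}\label{prop:iid}
Let $P=P_1\times P_1$, where $P_1$ has finite mean. Then $S(P)=2\int_0^1\bar r_1$, whereas the standard all-pay auction yields $2\int_0^1r_1$. The standard all-pay auction is optimal if and only if $r_1$ is concave.
\end{proposition}

\begin{remark}
Let both values be uniform on $[0,1]$, so that $R_i(y)=y(1-y)$ and $H_i(y)=y(1-\ln y)$. The ratio $R_i/H_i$ is maximized at the root $a\approx0.318$ of $1/a+\ln a=2$ in $(0,1)$. Moreover, $R_i'/H_i'=(2y-1)/\ln y$ is strictly decreasing on $[a,1)$. Hence the ironed interval is $[0,a]$, and $h^*(y)=\max\{a,y\}$ for $y<1$. Contestant $1$ must meet both his rival's effort and a minimum standard, and contestant $2$ wins by default. Expected aggregate effort is about $0.291$, against $5/18\approx0.278$ without a handicap. \citet{Perez2016} and \citet{Drugov2017} found gains from treating symmetric contestants unequally in other models.
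\end{remark}

\subsection{Correlated-value case}

A density on $\mathbb R_{>0}^2$ is \emph{Schur-concave} if, on each line where $c_1+c_2$ is constant, it is a nonincreasing function of $|c_1-c_2|$. Every symmetric log-concave density has this property. Under correlation, all-pay auctions are optimal for some priors but not for all.

\begin{proposition}\label{prop:correlated}
(i) If $c$ has a Schur-concave density under the prior $P$, then the standard all-pay auction is optimal.

(ii) There is a prior for which no all-pay auction with a handicap is optimal.
\end{proposition}

\begin{remark}
In the prior constructed for (ii), one value is twice the other, but the designer knows neither which one nor their scale.
\end{remark}

\subsection{Prior-free case}

For $\kappa\ge1$, let $V_\kappa:=\{v\in V\mid 1/\kappa\le v_1/v_2\le\kappa\}$. With $\gamma=\gamma(\kappa)$ as in \eqref{eq:gamma}, define
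\[
 G_\kappa(z):=\begin{cases}
 \dfrac12+\gamma\ln\dfrac{1+z}2&\text{if }1\le z\le\kappa,\\[2ex]
 1-\dfrac{\gamma\kappa^2}{(1+\kappa)z}&\text{if }\kappa\le z\le\infty,
 \end{cases}
\]
and $G_\kappa(z):=1-G_\kappa(1/z)$ for $0\le z<1$. We read the effort ratio $0/0$ as $1$. This function gives the best possible guarantee on $V_\kappa$.

\begin{proposition}\label{prop:maxmin}
(i) Under the CSF $f_i(x)=G_\kappa(x_i/x_j)$, a pure equilibrium exists at every $v\in V$. At every $v\in V_\kappa$, every equilibrium has expected aggregate effort $\gamma(\kappa)m^v$.

(ii) Suppose that a CSF has, at every $v\in V_\kappa$, an equilibrium with expected aggregate effort at least $\alpha m^v$. Then $\alpha\le\gamma(\kappa)$.
\end{proposition}

\begin{remark}
For $\kappa=1$, the CSF is a serial contest \citep{Alcalde2007}. As $\kappa\to\infty$, we have $\gamma(\kappa)\sim1/(2\ln\kappa)$. Thus no two-contestant CSF secures a fixed positive fraction of $m^v$ on all of $V$, even in mixed strategies. For two contestants, this strengthens the impossibility result of \citet{Kawamori2020}, which excludes the fraction $1$ in pure strategies.
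\end{remark}

\begin{remark}\label{rem:three}
With $n\ge3$ contestants, the supremum in the analogue of \eqref{eq:problem} is $\int m^v\,dP$, where $m^v$ is the highest value. It is no larger because equilibrium payoffs are nonnegative. The converse follows from the familiar cross-checking argument of \citet{Maskin1999}, for which we claim no novelty.

Fix $\beta\in(0,1)$. For each triple $t=(i,k,l)$ of a contestant and two integers, choose an effort tuple $x^t$ with $x^t_i\in(\beta^{k+2},\beta^{k+1})$ and all other efforts in $(0,(1-\beta)2^l/n)$. Choose these countably many numbers to be distinct. At $x^t$, give $i$ probability $\beta$ and share the rest equally. If a tuple differs from $x^t$ in exactly one contestant's effort, share the prize equally among the other contestants. This is well defined because distinct $x^t$ differ in all $n\ge3$ coordinates. Elsewhere, share the prize equally.

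If $v_i=m^v\in[\beta^k,\beta^{k-1})$ and all values are at least $2^l$, then everyone has a positive payoff at $x^t$, and a deviator never wins. So $x^t$ is an equilibrium, and its aggregate effort exceeds $\beta^3m^v$. Now let $\beta\to1$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Table \ref{tab:summary} collects the solutions. For two contestants with independent values, the all-pay auction with a handicap can be derived from the designer's problem instead of being assumed. No noise, cap or nonmonotone rule improves on it.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|c|}\hline
Designer's information & Optimal CSF & Proposition\\\hline
Any prior & Some concave CSF & \ref{prop:exist}\\
Independent values & All-pay auction with handicap $h^*$ & \ref{prop:main}\\
I.i.d.\ values, $r_1$ concave & Standard all-pay auction & \ref{prop:iid}\\
Schur-concave density of $c$ & Standard all-pay auction & \ref{prop:correlated}\\
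$v\in V_\kappa$ (worst-case fraction) & $G_\kappa(x_i/x_j)$ & \ref{prop:maxmin}\\\hline
\end{tabular}
\caption{Optimal CSFs for two contestants}\label{tab:summary}
\end{table}

For a general correlated prior, Proposition \ref{prop:exist} reduces the problem to a linear one over potentials, but we have no explicit solution. Our argument also requires each contestant's expected effort to depend only on his own strategy. It therefore does not cover dynamic contests in which efforts respond to the rival's earlier moves.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:potential}]
(i) For a strategy pair $\sigma$ with outcome $(p,e)$, let $L(\sigma,c):=p_1-c_1e_1+c_2e_2$. Since $e_i$ depends only on $\sigma_i$, the equilibria at $v$ are the saddle points of $L(\cdot,c)$, with $1$ maximizing and $2$ minimizing. Define
\[
 g_2(c):=\sup_{\sigma_1}\inf_{\sigma_2}L(\sigma,c),\qquad g_1:=1-g_2.
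\]
Zero effort by $1$ gives $L\ge0$, and zero effort by $2$ gives $L\le1$. So $g(c)\in\Delta$.

For fixed $\sigma_1$ and $c_2$, the infimum is affine in $c_1$. Hence $g_2$ is convex in $c_1$, and $g_1$ is concave in $c_1$. For fixed $\sigma_2$ and $c_1$, the function $L$ is jointly affine in $(\sigma_1,c_2)$, so its infimum over $\sigma_2$ is jointly concave. Taking the supremum over the convex set of strategies $\sigma_1$ leaves a concave function of $c_2$. Thus $g$ is a potential.

Let $\sigma$ be an equilibrium at $v$ with outcome $(p,e)$. Then $g_2(c)=L(\sigma,c)$, which gives the required formulas for $p_1$ and $p_2$. For all $d_1,d_2>0$,
\begin{equation}\label{eq:saddle}
\begin{aligned}
 g_2(d_1,c_2)&\ge g_2(c)-(d_1-c_1)e_1,\\
 g_2(c_1,d_2)&\le g_2(c)+(d_2-c_2)e_2.
\end{aligned}
\end{equation}
The first inequality follows by using $\sigma_1$ in the supremum, and the second by using $\sigma_2$ in the infimum. These are the two supergradient conditions.

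(ii) For fixed $d_2$, the infimum in \eqref{eq:conjugate} lies between $-d_2x_2$ and $1-d_2x_2$. Hence $f_1(x)\in[0,1]$. The infimum is affine and nonincreasing in $x_2$, so $f_1$ is convex and nonincreasing in $x_2$. The infimum is also jointly concave in $(d_2,x_1)$ and nondecreasing in $x_1$, so $f_1$ is concave and nondecreasing in $x_1$. Such a function is continuous on the open quadrant and monotone on each axis. It is therefore Borel.

Let $g$ generate $(p,e)$ at $v$, so that \eqref{eq:saddle} holds. We have $e\in X$, because a nonnegative concave function on $(0,\infty)$ is nondecreasing. Taking $d_1=c_1$ and $d_2=c_2$, respectively, in \eqref{eq:conjugate} and using \eqref{eq:saddle}, we obtain
\[
 f_1(x_1,e_2)\le p_1+c_1(x_1-e_1),\qquad f_1(e_1,x_2)\ge p_1-c_2(x_2-e_2)
\]
for all $x\in X$. Thus $f_1(e)=p_1$, and neither contestant gains by deviating from $e$.
\end{proof}

\begin{lemma}\label{lem:basic}
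Let $g$ be a potential.

(i) The ratio $g_i(c)/c_i$ is nonincreasing in $c_i$, and $0\le c_ie_i^g(v)\le g_i(c)$. Consequently, $e_1^g(v)+e_2^g(v)\le m^v$ and $|g_1(c)-g_1(d)|\le\sum_i|\ln(c_i/d_i)|$.

(ii) The quantity $e_i^g(v)$ is Borel in $v$. It is affine in $g$, and upper semicontinuous in $g$ for pointwise convergence.

(iii) Suppose that a CSF has an equilibrium with efforts $e(v)$ at every $v$. If $e_i$ is right-continuous in $v_i$, then $i$'s expected effort in any equilibrium at $v$ is at most $e_i(v)$. If $e_i$ is continuous in $v_i$, it equals $e_i(v)$.
\end{lemma}

\begin{proof}
Part (i) holds because $g_i$ is nonnegative and concave in $c_i$ on $(0,\infty)$, and $g_1+g_2=1$. Part (ii) holds because $e_i^g(v)$ is both the limit and the infimum of the left difference quotients. For (iii), supergradients of a concave function are nonincreasing in $c_i$. By Proposition \ref{prop:potential}(i), any equilibrium effort of $i$ at $v$ therefore lies between the left and right limits of $e_i$ in $v_i$.
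\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
Proposition \ref{prop:potential} gives $S(P)=\sup_g\int(e_1^g+e_2^g)\,dP$. By Lemma \ref{lem:basic}(i) and the Arzel\`a--Ascoli theorem, a maximizing sequence has a subsequence that converges pointwise to a potential $g$. By Lemma \ref{lem:basic}(ii) and the reverse Fatou lemma with dominating function $m^v$, this $g$ is a maximizer. Under the CSF \eqref{eq:conjugate}, $e^g(v)$ is a pure equilibrium at every $v$.

For a non-Borel $f$, repeat the proof of Proposition \ref{prop:potential}(i) with finitely supported strategies only. The resulting potential generates all pure equilibrium outcomes.
\end{proof}

\begin{lemma}\label{lem:apa}
Let $h$ be a handicap.

(i) The sets $B_i:=\{y\in X\mid y_i<h_i(y_j)\}$, $i=1,2$, are disjoint and cover $X$ outside the graph $\{y\mid y_2=h_2(y_1)\}$. Contestant $i$ loses at every effort tuple in $B_i$.

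(ii) At every $v$, the strategies described before \eqref{eq:effort} form an equilibrium. No equilibrium gives either contestant a larger expected effort.
\end{lemma}

\begin{proof}
(i) The set $B_1$ is exactly where $1$ loses. If $y_2<h_2(y_1)$, then $h(y_2)\le y_1$, so $2$ loses. If $y_2>h_2(y_1)$, then $h(y_2)>y_1$, so $y\in B_1$.

(ii) If $x<y$ and $h_j(y)<\infty$, then effort $h_j(y)$ by $j$ beats effort $x$ by $i$. For $j=1$, this is because $h(y)\ge h(x)$. For $j=2$, right-continuity gives $h(h_2(y))\ge y>x$.

Let $a_i$ be the probability that $j$'s draw $y$, which is uniform on $[0,v_i]$, satisfies $h_j(y)>v_j$. By the previous paragraph, effort $x$ wins for $i$ with probability at most $a_i+x/v_i$. So no strategy gives $i$ more than $v_ia_i$.

The area of $B_i$ within $[0,v_1]\times[0,v_2]$ is
\[
 \int_0^{v_j}\min\{h_i(y),v_i\}\,dy=v_je_i+v_1v_2a_j,
\]
with $e_i$ as in \eqref{eq:effort}. By (i), the two areas add up to $v_1v_2$. Hence the proposed strategies satisfy
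\[
 \sum_i\left(p_i-\frac{e_i}{v_i}\right)=1-\frac{e_1}{v_1}-\frac{e_2}{v_2}=a_1+a_2.
\]
The $i$th summand is at most $a_i$, so it equals $a_i$. Both strategies are thus best responses. The last claim follows from Lemma \ref{lem:basic}(iii), because \eqref{eq:effort} is right-continuous in $v_i$.
\end{proof}

\begin{lemma}\label{lem:hull}
The function $\bar r_i$ is continuous on $[0,1]$. We have $\bar r_i(z)=r_i(z)$ unless $z$ lies in an open subinterval of $(0,1)$ on which $\bar r_i$ is affine. Moreover, $\rho_i$ is integrable, and $\bar r_i(z)=\int_0^z\rho_i$.
\end{lemma}

\begin{proof}
Since $P_i$ has finite mean, $R_i$ is bounded and upper semicontinuous on $[0,\infty]$. So the set $C:=\{(z,t)\mid 0\le z\le1,\ 0\le t\le r_i(z)\}$ is compact. Its convex hull, whose upper boundary is the graph of $\bar r_i$, is also compact. Hence $\bar r_i$ is concave and upper semicontinuous on $[0,1]$, and therefore continuous. Unless $z$ lies in an interval as described, $(z,\bar r_i(z))$ is an extreme point of the hull and so belongs to $C$. In particular, $\bar r_i(0)=0$. Finally, a continuous concave function on $[0,1]$ is absolutely continuous.
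\end{proof}

The next lemma is the key step in the upper bound.

\begin{lemma}\label{lem:border}
Let $P=P_1\times P_2$ be a prior, and let $g$ be a potential. There are random variables $Z_1,Z_2$ in $[0,1]$ such that
\begin{gather}
 \int e_i^g\,dP\le\E\,\bar r_i(Z_i)\quad(i=1,2),\label{eq:rev}\\
 \E(z_1-Z_1)^++\E(z_2-Z_2)^+\ge z_1z_2\quad\text{for all }z\in[0,1]^2,\label{eq:border}\\
 \E Z_1+\E Z_2=1.\label{eq:mean}
\end{gather}
\end{lemma}

\begin{proof}
Let $U_i(v_i;v_j):=v_ig_j(c)=v_i-v_ig_i(c)$. If $\phi$ is concave on $(0,\infty)$, so is $t\mapsto t\phi(1/t)$. Hence $U_i$ is convex in $v_i$. It tends to $0$ as $v_i\to0$, and its right derivative is
\[
 w_i(v_i;v_j)=g_j(c)+c_ie_i^g(v).
\]
This derivative is nondecreasing and right-continuous in $v_i$, and it lies in $[0,1]$ by Lemma \ref{lem:basic}(i). Rearranging gives
\[
 e_i^g(v)=v_iw_i(v_i;v_j)-\int_0^{v_i}w_i(s;v_j)\,ds.
\]

Let $W_i(s):=\int w_i(s;v_j)\,dP_j(v_j)$. There is a random variable $\tau_i$ in $[0,\infty]$ with $\Pr(\tau_i\le s)=W_i(s)$ for all $s>0$. For fixed $v_i$,
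\[
 \int e_i^g(v)\,dP_j(v_j)=v_iW_i(v_i)-\int_0^{v_i}W_i(s)\,ds=\E\left[\tau_i\one_{\tau_i\le v_i}\right].
\]
By independence, $\int e_i^g\,dP=\E R_i(\tau_i)$. Put $Z_i:=H_i(\tau_i)$. Then $R_i(\tau_i)$ equals $r_i(Z_i)$ if $\tau_i\le\bar v_i$, and $0$ otherwise. This proves \eqref{eq:rev}.

Fix $y\in(0,\infty]^2$, and let $t_i:=\min\{y_i,v_i\}$. The distribution $H_i$ is the $P_i$-mixture of the uniform distributions on $[0,v_i]$. Thus
\begin{equation}\label{eq:lower}
 \E(H_i(y_i)-Z_i)^+=\int_0^{y_i}W_i\,dH_i
 =\int\frac1{v_i}\int_0^{t_i}w_i(s;v_j)\,ds\,dP
 =\int\frac{U_i(t_i;v_j)}{v_i}\,dP.
\end{equation}
By Lemma \ref{lem:basic}(i), $v_jg_j(c)$ is nondecreasing in $v_j$. Lowering $v_j$ to $t_j$ therefore gives
\[
 \frac{U_i(t_i;v_j)}{v_i}\ge\frac{t_1t_2}{v_1v_2}\,g_j(1/t_1,1/t_2).
\]
Add these inequalities over $i$ and use $g_1+g_2=1$. By independence,
\[
 \sum_i\E(H_i(y_i)-Z_i)^+\ge\int\frac{t_1t_2}{v_1v_2}\,dP=H_1(y_1)H_2(y_2).
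\]
This proves \eqref{eq:border} when $z_1z_2>0$, and the other case is trivial. For $y=(\infty,\infty)$, equation \eqref{eq:lower} reads $1-\E Z_i=\int g_j(c)\,dP$. Adding over $i$ gives \eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Each $H_i(Y_i)$ is uniform on $[0,1]$, so the last two expressions in \eqref{eq:value} agree. Denote their value by $S^*$.

\emph{Upper bound.} For $\lambda\in\mathbb R$, let $\zeta_i(\lambda)$ be the length of $\{z\in[0,1)\mid\rho_i(z)>\lambda\}$, which is an initial interval. Every real number $b$ equals $\int_{\mathbb R}(\one_{b>\lambda}-\one_{\lambda<0})\,d\lambda$. Hence, by Lemma \ref{lem:hull},
\[
 \bar r_i(z)=\int_{\mathbb R}\left(\min\{z,\zeta_i(\lambda)\}-z\one_{\lambda<0}\right)d\lambda.
\]
The integral of the absolute value of the integrand is at most $\int_0^1|\rho_i|$, which justifies the use of Fubini's theorem below.

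Let $g$ be a potential, and take $Z_1,Z_2$ from Lemma \ref{lem:border}. Since $\min\{Z_i,\zeta_i\}=\zeta_i-(\zeta_i-Z_i)^+$, we obtain from \eqref{eq:rev}, \eqref{eq:mean} and then \eqref{eq:border} that
\begin{align*}
 \int(e_1^g+e_2^g)\,dP
 &\le\int_{\mathbb R}\Big(\zeta_1+\zeta_2-\sum_i\E(\zeta_i-Z_i)^+-\one_{\lambda<0}\Big)d\lambda\\
 &\le\int_{\mathbb R}\left(\zeta_1+\zeta_2-\zeta_1\zeta_2-\one_{\lambda<0}\right)d\lambda=S^*.
\end{align*}
The last equality holds because $\zeta_1+\zeta_2-\zeta_1\zeta_2$ is the area of the set where $\max\{\rho_1(z_1),\rho_2(z_2)\}>\lambda$. By Proposition \ref{prop:exist}, $S(P)\le S^*$.

\emph{The handicap.} The function $h:=h^*$ is nondecreasing. If $x>h(y)$, then $J_1(x)>J_2(y)$. By right-continuity of $J_2$, this persists for $y'$ slightly above $y$, so that $h(y')\le x$. Thus $h$ is right-continuous.

If $x_1<h(x_2)$, then $J_1(x_1)\le J_2(x_2)$. If $x_1\ge h(x_2)$, then $J_1(x_1)\ge J_2(x_2)$ by right-continuity of $J_1$. So the loser always has a weakly lower score.

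\emph{Attainment.} Fix $i$ and $y<\bar v_j$, and let $b:=h_i(y)$. We claim that
\begin{equation}\label{eq:contact}
 R_i(b)=\bar r_i(H_i(b))=-\E\left[J_i(Y_i)\one_{Y_i<b}\right].
\end{equation}
We have $b=\inf D$, where $D=\{x\mid J_1(x)>J_2(y)\}$ if $i=1$, and $D=\{x\mid h(x)>y\}$ if $i=2$. In both cases, whether $x\in D$ depends only on $J_i(x)$. If $\bar v_i<\infty$, then $\bar v_i\in D$: for $i=1$ because $J_1(\bar v_1)=\infty>J_2(y)$, and for $i=2$ because $h(\bar v_2)=\infty$. Hence $b\le\bar v_i$, and $R_i(b)=r_i(H_i(b))$.

If $0<b<\bar v_i$, every neighborhood of $b$ contains points inside and outside $D$. Then $J_i$ is not constant near $b$, so $\bar r_i$ is not affine near $H_i(b)$. Otherwise, $H_i(b)\in\{0,1\}$. In either case, Lemma \ref{lem:hull} gives \eqref{eq:contact}.

For the equilibrium efforts \eqref{eq:effort}, independence and \eqref{eq:contact} yield
\[
 \int e_i\,dP=\E R_i(h_i(Y_j))=-\E\left[J_i(Y_i)\one_{Y\in B_i}\right],
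\]
where $Y=(Y_1,Y_2)$ and we used that $Y_j<\bar v_j$ almost surely. Since $Y_1$ and $Y_2$ are independent and atomless, Lemma \ref{lem:apa}(i) shows that $Y$ almost surely lies in exactly one $B_i$. On $B_i$, contestant $i$ loses, so $J_i(Y_i)$ is the minimum score. Adding over $i$ gives $\int(e_1+e_2)\,dP=S^*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iid}]
Since $\rho_1=\rho_2$ is nonincreasing, \eqref{eq:value} gives
\[
 S(P)=2\int_0^1(1-z)\rho_1(z)\,dz=2\int_0^1\bar r_1.
\]
In the standard all-pay auction, \eqref{eq:effort} becomes $e_i(v)=\min\{v_1,v_2\}^2/(2v_j)$. By Lemma \ref{lem:basic}(iii), these are the efforts in every equilibrium. Their expected sum is $2\E R_1(Y_2)=2\int_0^1r_1$.

If $r_1$ is concave, the two integrals agree. Conversely, if they agree, then $r_1=\bar r_1$ on a dense set. As $r_1$ is upper semicontinuous and $\bar r_1$ is continuous, $r_1=\bar r_1$ everywhere.
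\end{proof}

\begin{lemma}\label{lem:ratio}
Let $G:[0,\infty]\to[0,1]$ be continuous with $G(z)+G(1/z)=1$. Suppose that $G'$ is positive, continuous and nonincreasing on $(0,\infty)$. Let $v\in V$ and $\theta:=v_1/v_2$. Under the CSF $f_i(x)=G(x_i/x_j)$, the efforts $x_i=v_i\theta G'(\theta)$ form a pure equilibrium, and every equilibrium has these expected efforts.
\end{lemma}

\begin{proof}
Against a positive effort, each payoff is concave in own effort. The stated efforts satisfy $x_1/x_2=\theta$. Since $G'(1/\theta)=\theta^2G'(\theta)$, they satisfy the first-order conditions $v_1G'(\theta)/x_2=1$ and $v_2G'(1/\theta)/x_1=1$. They are continuous in $v$, so Lemma \ref{lem:basic}(iii) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:correlated}]
(i) A potential $g$ is locally Lipschitz by Lemma \ref{lem:basic}(i), and hence differentiable almost everywhere. For almost every $s>0$, the derivative of $t\mapsto g_1(t,s-t)$ therefore equals $e_1^g+e_2^g$, evaluated at $c=(t,s-t)$, for almost every $t$. For such $s$, and for $0<a<b$ with $a+b=s$, Lemma \ref{lem:basic}(i) gives
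\[
 \int_a^b(e_1^g+e_2^g)\,dt=1-g_2(b,a)-g_1(a,b)\le1-\frac ab\big(g_2(b,b)+g_1(b,b)\big)=1-\frac ab.
\]
In the standard all-pay auction, aggregate effort on this line is $s/(2\max\{t,s-t\}^2)$. Its integral over $[a,b]$ is exactly $1-a/b$. The comparison extends to $a=0$ by monotone convergence.

The superlevel sets of a Schur-concave density on this line are intervals symmetric about $s/2$. Integrating the comparison over the levels and over $s$, and using Proposition \ref{prop:exist}, proves (i).

(ii) Let $M>1$. Let $\mu$ be the measure that places density $s^{-2}$, for $s\in[1,M]$, on each of the rays $v=(2s,s)$ and $v=(s,2s)$. Its mass is less than $2$. The prior is the normalization of $\mu$.

Let $G(z)=(z+2)/6$ on $[1,2]$, $G(z)=1-2/(3z)$ on $[2,\infty]$, and $G(z)=1-G(1/z)$ on $[0,1)$. Lemma \ref{lem:ratio} applies and gives aggregate effort $s$ on both rays. Its $\mu$-integral is $2\ln M$.

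Now take any handicap $h$. By Lemma \ref{lem:apa}(ii), it suffices to bound the efforts \eqref{eq:effort}. Let $\Gamma:=\{y\in X\mid h(y_2-)\le y_1\le h(y_2)\}$, with $h(0-):=0$. This is a curve from the origin whose coordinates are nondecreasing Lipschitz functions of $y_1+y_2$. By \eqref{eq:effort},
\[
 e_1(v)+e_2(v)=\int_\Gamma\one_{y\le v}\left(\frac{y_1\,dy_2}{v_2}+\frac{y_2\,dy_1}{v_1}\right).
\]
We integrate this against $\mu$. Let $\bar y:=\max\{y_1,y_2\}$. The part of $\Gamma$ with $\bar y\le1$ contributes at most $2$, since the integrand is at most $d(y_1y_2)$. The parts on an axis or with $\bar y>2M$ contribute nothing.

On the remaining arc $\Gamma'$, extend the range of $s$ to $(0,\infty)$, which can only increase the integral. Integrating out $s$ then gives the bound
\[
 \int_{\Gamma'}A(y_1/y_2)\,d\ln y_2+A(y_2/y_1)\,d\ln y_1,\qquad
 A(z):=\frac{z}{2\max\{z/2,1\}^2}+\frac{z}{4\max\{z,1/2\}^2}.
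\]
With $z:=\bar y/\min\{y_1,y_2\}\ge1$, the integrand equals
\[
 \big(A(z)+A(1/z)\big)\,d\ln\bar y-A(z)\,d\ln z.
\]
The sum $A(z)+A(1/z)$ equals $\frac34(z+1/z)$ on $[1,2]$ and $15/(4z)$ on $[2,\infty)$, so it is at most $15/8$. The last term is the differential of a function of $z$, so its integral is at most $\int_1^\infty A(z)z^{-1}dz=7/4$ in absolute value. Altogether,
\[
 \int(e_1+e_2)\,d\mu\le\frac{15}8\ln(2M)+\frac{15}4.
\]
This bound does not depend on $h$, and it is less than $2\ln M$ for large $M$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:maxmin}]
(i) By \eqref{eq:gamma}, $G_\kappa$ is continuous. On the four intervals with endpoints $0,1/\kappa,1,\kappa,\infty$, its derivative is, in order,
\[
 \frac{\gamma\kappa^2}{1+\kappa},\qquad\frac{\gamma}{z(1+z)},\qquad\frac{\gamma}{1+z},\qquad\frac{\gamma\kappa^2}{(1+\kappa)z^2}.
\]
So Lemma \ref{lem:ratio} applies. For $1\le\theta\le\kappa$, aggregate effort is $(v_1+v_2)\gamma\theta/(1+\theta)=\gamma v_1$. The case $1/\kappa\le\theta\le1$ is symmetric.

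(ii) Let $K$ be the set of potentials $g$ with $e_1^g(v)+e_2^g(v)\ge\alpha m^v$ on $V_\kappa$. It is nonempty by Proposition \ref{prop:potential}(i). By Lemma \ref{lem:basic}(ii) and Tychonoff's theorem, it is convex and compact for pointwise convergence. The maps $g\mapsto g(\lambda\,\cdot)$, $\lambda>0$, are continuous and affine, and they commute. They preserve $K$, because they replace $e^g(v)$ by $\lambda e^g(v/\lambda)$.

The Markov--Kakutani theorem states that commuting continuous affine self-maps of a nonempty compact convex subset of a Hausdorff locally convex space have a common fixed point. Hence $K$ contains a potential of the form $g_1(c)=G(c_1/c_2)$. Concavity of $g_1$ in $c_1$ gives $G'(z-)\ge G'(z+)$, and concavity of $g_2$ in $c_2$ gives the reverse inequality. So $G$ is concave and differentiable.

At $c=(z,1)$, we have $e_1^g=G'(z)$, $e_2^g=zG'(z)$ and $m^v=\max\{1,1/z\}$. Therefore
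\[
 G'(z)\ge\alpha\,\frac{\max\{1,1/z\}}{1+z}\qquad(1/\kappa\le z\le\kappa).
\]
Integration gives $G(\kappa)-G(1/\kappa)\ge2\alpha\ln((1+\kappa)/2)$. The inequalities $g_i\ge c_ie_i^g$ of Lemma \ref{lem:basic}(i) give
\[
 G(1/\kappa)\ge\frac{G'(1/\kappa)}\kappa\ge\frac{\alpha\kappa}{1+\kappa},\qquad
 1-G(\kappa)\ge\kappa G'(\kappa)\ge\frac{\alpha\kappa}{1+\kappa}.
\]
Adding the three bounds yields $1\ge\alpha/\gamma(\kappa)$.
\end{proof}

\end{document}
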